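# A Short Convergence Proof for the Two-level Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence results of Chen, Wen and Yuan for their two-level subspace method. The objective has a Lipschitz gradient and bounded level sets, and direct steps are line searches along gradient-related directions. Each coarse problem is solved either exactly or at least as well as by one gradient step with line search. We show that every coarse correction is at least as good as a direct step, and we treat the Wolfe, Goldstein and backtracking rules by a single inequality. For any switching rule, the gradients then tend to zero with complexity $O(1/\epsilon^2)$, and the iterates converge R-linearly if the objective is strongly convex. An example shows that in the nonconvex case the iterates themselves need not converge.

*Mathematics subject classification:* 65K05, 65N55, 90C30.

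*Key words:* Nonlinear optimization, Subspace technique, Multilevel method, Line search, Global convergence.

## 1. Introduction

Consider the problem

$$\min_{u\in\mathcal V_h}\ \mathcal F(u),\tag{1.1}$$

where $\mathcal V_h$ belongs to a nested family of finite-dimensional spaces. Chen, Wen and Yuan [1] solve (1.1) by mixing line search steps in $\mathcal V_h$ with minimizations over a coarser space, enlarged by the current point and the current gradient. Their main results are global convergence, an R-linear rate for strongly convex functions and an $O(1/\epsilon^2)$ complexity bound [1, Theorems 3.1–3.3]. These rest on eight lemmas, which carry the assumptions to each level, bound the step size of each line search separately, and estimate the norm of the enlarged prolongation, the smoothness of the coarse objective and the size of its gradient.

Subspace methods are surveyed in [2]. A familiar principle is that minimizing over a subspace that contains the gradient is at least as good as a gradient step. It underlies the sequential subspace method of Narkiss and Zibulevsky [3], which Hong, Yavneh and Zibulevsky [4] combined with multigrid. It extends to monotone inner solvers started from a fine-level gradient step; see, for instance, [5]. The inexact solves in [1] start differently, with a gradient step in the coarse variables.

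Multigrid optimization in the form proposed by Nash [6] was analyzed with line searches by Wen and Goldfarb [7]. Later analyses for strongly convex functions are due to Ho, Kočvara and Parpas [8] and to Vanmaele, Elshiaty and Petra [9]. There, as in [1], a coarse step receives its own decrease estimate, which uses the condition for switching to the coarse level. The interpretation of a coarse gradient step as a fine-level step with a semidefinite scaling matrix appears in [8].

In this paper, we prove the results of [1] from two short lemmas, under the same assumptions and for exact as well as inexact coarse solves. The first lemma exhibits an interval of step sizes that are too short for all three line searches at once. The second shows that the method is never worse than a one-level line search method. Coarse steps therefore need no decrease estimate of their own. The switching condition, the restriction operators, the Lipschitz constant of the coarse objective and the quadratic Taylor bound all drop out of the proof. For exact solves, the norm of the prolongation drops out too.

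The contribution is this reduction, and its ingredients are known. The slope argument in the first lemma goes back to Wolfe [10], and the idea of a decrease estimate common to several step size rules is found in [11]. The second lemma combines the principle of [3], the interpretation in [8] and the comparison with the first inner step used in [1]. The passage to a linear rate is Polyak's [12].

One point of wording must be corrected. Theorem 3.1 of [1] says that the iterates converge to a stationary point, whereas its proof shows that the gradients tend to zero. We prove the latter statement, and obtain convergence of the iterates when there is only one stationary point. Without some additional hypothesis the literal statement is false, as we show by an example. Similar behavior is known for other descent methods [13, 14].

Section 2 recalls the method, Section 3 contains the proof, and Section 4 gives the example. Section 5 concludes.

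## 2. The Two-level Subspace Method

### 2.1. Problem statement and notations

Let $\mathcal V_{N_0}\subset\cdots\subset\mathcal V_N$ be finite-dimensional subspaces of an inner product space. Let $\Phi_\ell$ be a basis of $\mathcal V_\ell$, and put $f_\ell(x)=\mathcal F(\Phi_\ell x)$. For $H\le h$, the prolongation $P_{H,h}$ is the injective matrix defined by $\Phi_H=\Phi_hP_{H,h}$. Vector norms are Euclidean and matrix norms are spectral.

Fix any level $h$, and write $f=f_h$, $x_k$ for the iterates and $g_k=\nabla f(x_k)$. Let $M$ be the Gram (mass) matrix of $\Phi_h$, with least eigenvalue $\lambda>0$ and condition number $\kappa$. The discretized gradient of [1] is $M^{-1}g_k$. Only its direction matters, so we rescale it to $w_k=\lambda M^{-1}g_k$. The symmetric matrix $\lambda M^{-1}$ has its eigenvalues in $[\kappa^{-1},1]$, and hence

$$\|w_k\|\le\|g_k\|,\qquad g_k^\top w_k\ge\kappa^{-1}\|g_k\|^2.\tag{2.1}$$

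### 2.2. Direct search step

At a point with gradient $g\ne0$, a direction $d$ is called *$(\beta,\eta)$-related*, where $\beta,\eta>0$, if

$$\|d\|\le\beta\|g\|,\qquad -g^\top d\ge\eta\|g\|^2.\tag{2.2}$$

Fix $0<\rho<\frac12$, $\rho<\mu<1$, $0<\tau<1$ and $\alpha_0>0$, and let $\varphi(t)=f(x+td)$. A step size $\alpha>0$ is *admissible* if it satisfies the Armijo condition

$$\varphi(\alpha)\le\varphi(0)+\rho\alpha\varphi'(0)\tag{2.3}$$

and at least one of the following rules.

- **(W)** Wolfe: $\varphi'(\alpha)\ge\mu\varphi'(0)$.
- **(G)** Goldstein: $\varphi(\alpha)\ge\varphi(0)+(1-\rho)\alpha\varphi'(0)$.
- **(B)** Backtracking: $\alpha$ is the first of $\alpha_0,\tau\alpha_0,\tau^2\alpha_0,\dots$ to satisfy (2.3).

Admissibility depends only on the one-variable function $\varphi$. A *direct step* moves from $x_k$ by an admissible step size along a $(\beta_0,\eta_0)$-related direction, where $\beta_0$ and $\eta_0$ are fixed.

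### 2.3. Coarse subspace correction step

For a level $H<h$, let

$$Q_k=\Big[P_{H,h},\ \frac{x_k}{\|x_k\|},\ \frac{w_k}{\|w_k\|}\Big],\qquad \tilde f(y)=f(Q_ky),\qquad y_0=(0,\dots,0,\|x_k\|,0)^\top.$$

The column $x_k/\|x_k\|$ is taken to be zero if $x_k=0$. In either case $Q_ky_0=x_k$.

A *coarse step* sets $x_{k+1}=Q_ky_+$. It is *exact* if $y_+$ minimizes $\tilde f$. It is *inexact* if we only know that

$$\tilde f(y_+)\le\tilde f\big(y_0-\alpha\nabla\tilde f(y_0)\big)\tag{2.4}$$

for some step size $\alpha$ that is admissible for $\tilde f$ along $-\nabla\tilde f(y_0)$. Algorithm 2.2 of [1] is stated with exact steps, and the proof of [1, Lemma 3.8] uses (2.4). We cover both.

> **Algorithm 2.1. Two-level subspace method**
>
> Choose $x_0$. For $k=0,1,\dots$, while $g_k\ne0$, obtain $x_{k+1}$ by either a direct step or a coarse step at some level $H<h$.

The choice of step and of level is arbitrary, so the switching rule of [1] is a special case. Stopping tests only truncate the sequence and are omitted. If $g_k=0$, we keep the sequence constant from then on.

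## 3. Convergence Analysis

### 3.1. Assumptions

The assumptions are those of [1].

**A.1** (smoothness) $f_N$ is differentiable and $\nabla f_N$ is Lipschitz continuous with constant $L_N>0$.

**A.2** (boundedness) Every level set $\{x: f_N(x)\le f_N(\bar x)\}$ is bounded.

**A.3** (convexity) For some $m_N>0$ and all $x,y$,
$$f_N(y)\ge f_N(x)+\nabla f_N(x)^\top(y-x)+\tfrac{1}{2}m_N\|y-x\|^2.$$

Let $E=P_{h,N}$ and let $s>0$ be its least singular value. Then $f(x)=f_N(Ex)$, $\nabla f(x)=E^\top\nabla f_N(Ex)$ and $s\|x\|\le\|Ex\|\le\|E\|\|x\|$. Thus each assumption passes from $f_N$ to $f$, with constants $L=\|E\|^2L_N$ and $m=s^2m_N$. Under A.1–A.2, $f$ has compact level sets and attains its minimum on every subspace, so exact coarse steps exist.

### 3.2. Two properties of the steps

The first lemma handles the three line searches together. Put $\sigma=\max\{\mu,1-\rho\}<1$.

**Lemma 3.1.** *Suppose that A.1 holds and that $d$ is $(\beta,\eta)$-related at $x$, where $g=\nabla f(x)\ne0$. Then backtracking terminates, and every admissible $\alpha$ satisfies*

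$$f(x)-f(x+\alpha d)\ge c(\beta,\eta)\|g\|^2,\qquad c(\beta,\eta)=\rho\eta\min\Big\{\alpha_0,\ \frac{\tau(1-\sigma)\eta}{L\beta^2}\Big\}.\tag{3.1}$$

*Proof.* Let $a=(1-\sigma)\eta/(L\beta^2)$. For $0<t<a$, A.1 and (2.2) give

$$\varphi'(t)\le\varphi'(0)+Lt\|d\|^2<\varphi'(0)+(1-\sigma)\eta\|g\|^2\le\sigma\varphi'(0).\tag{3.2}$$

Integrating, we get $\varphi(t)<\varphi(0)+\sigma t\varphi'(0)$. Since $\varphi'(0)<0$, $\sigma\ge\mu$ and $\sigma\ge1-\rho>\rho$, every such $t$ violates (W), violates (G) and satisfies (2.3). Hence backtracking terminates, and every admissible $\alpha$ is at least $\min\{\alpha_0,\tau a\}$. Inserting this bound and (2.2) into (2.3) gives (3.1). □

The second lemma reduces coarse steps to line searches on the fine level. Put $b=2+\max_{H<h}\|P_{H,h}\|^2$, with $b=2$ if there is no coarser level.

**Lemma 3.2.** *Suppose that A.1 holds and that a coarse step is taken at $x_k$. Then $f(x_{k+1})\le f(x_k+\alpha d)$ for some direction $d$ and some admissible $\alpha$. The direction is $(1,\kappa^{-1})$-related if the step is exact, and $(b,\kappa^{-2})$-related if it is inexact.*

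*Proof.* For an exact step, take $d=-w_k$, use (2.1), and let $\alpha$ be the backtracking step. The point $x_k+\alpha d$ lies in the range of $Q_k$, on which $x_{k+1}$ minimizes $f$.

For an inexact step, take $d=-Q_kQ_k^\top g_k$. Since $\nabla\tilde f(y_0)=Q_k^\top g_k$,

$$\tilde f\big(y_0-t\nabla\tilde f(y_0)\big)=f(x_k+td)\qquad\text{for all }t.$$

So the step size in (2.4) is admissible for $f$ along $d$, and (2.4) is the required inequality. Finally, $Q_kQ_k^\top$ is the sum of $P_{H,h}P_{H,h}^\top$ and two matrices $vv^\top$ with $\|v\|\le1$, one of which has $v=w_k/\|w_k\|$. Together with (2.1), this gives

$$\|d\|\le b\|g_k\|,\qquad -g_k^\top d\ge\frac{(g_k^\top w_k)^2}{\|w_k\|^2}\ge\kappa^{-2}\|g_k\|^2.\qquad\square$$

### 3.3. Convergence properties and complexity

Let

$$c=\min\{c(\beta_0,\eta_0),\ c(1,\kappa^{-1}),\ c(b,\kappa^{-2})\}>0.$$

The last entry may be omitted if all coarse steps are exact. We begin with global convergence.

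**Theorem 3.1.** *Under A.1–A.2, every sequence generated by Algorithm 2.1 satisfies*

$$f(x_k)-f(x_{k+1})\ge c\|g_k\|^2\qquad\text{for all }k.\tag{3.3}$$

*The sequence is bounded, $g_k\to0$, and every accumulation point is stationary. If $f$ has only one stationary point with value at most $f(x_0)$, the sequence converges to it.*

*Proof.* Lemmas 3.1 and 3.2 give (3.3). The iterates therefore stay in a compact level set, and $f(x_k)$ decreases to a finite limit $f_\infty$. Summing (3.3) yields

$$c\sum_{k=0}^\infty\|g_k\|^2\le f(x_0)-f_\infty.\tag{3.4}$$

Thus $g_k\to0$, and accumulation points are stationary because $\nabla f$ is continuous. A bounded sequence with only one accumulation point converges. □

The two rate results follow from (3.3). Unlike their counterparts in [1], they do not assume that the iterates converge.

**Theorem 3.2.** *Under A.1–A.3, let $x^*$ be the minimizer of $f$. Then $0<2mc<1$ and*

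$$\|x_k-x^*\|^2\le\frac2m(1-2mc)^k\big(f(x_0)-f(x^*)\big).\tag{3.5}$$

*In particular, the convergence is R-linear, and $\|x_k-x^*\|\le\epsilon$ after $O(\log(1/\epsilon))$ iterations.*

*Proof.* Let $e_k=f(x_k)-f(x^*)$. Strong convexity, applied at $x^*$ and at $x_k$, gives

$$\frac m2\|x_k-x^*\|^2\le e_k\le\|g_k\|\|x_k-x^*\|-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}.$$

By (3.3) and the upper bound, $e_{k+1}\le(1-2mc)e_k$. Here $2mc<1$, because $c\le c(1,\kappa^{-1})<1/(2L)$ and $m\le L$. Induction and the lower bound give (3.5). □

**Theorem 3.3.** *Under A.1–A.2, with $f_\infty=\lim_k f(x_k)\ge\min f$,*

$$\min_{0\le k\le K}\|g_k\|^2\le\frac{f(x_0)-f_\infty}{c\,(K+1)}.\tag{3.6}$$

*Hence a point with $\|g_k\|\le\epsilon$ is found within $O(1/\epsilon^2)$ iterations.*

*Proof.* The minimum of the first $K+1$ terms in (3.4) is at most their average. □

If $x_k\to x^*$, then $f_\infty=f(x^*)$, which is the form used in [1, (3.14)]. The decrease constant is misprinted there in the numerator.

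**Remark 3.1.** We chose the constant in (3.1) for brevity. The sharper constants in the lemmas of [1] come from the same argument. If $\|d\|^2\le-\theta g^\top d$, the first inequality of (3.2) gives $\varphi'(t)\le(1-L\theta t)\varphi'(0)$. Integrating this bound and comparing with the three rules yields

$$\alpha\ge\min\Big\{\alpha_0,\ \frac{1-\mu}{L\theta},\ \frac{2\rho}{L\theta},\ \frac{2\tau(1-\rho)}{L\theta}\Big\}.$$

One may take $\theta=\beta_0^2/\eta_0$ for direct steps. For $d=-Q_kQ_k^\top g_k$, which serves for both kinds of coarse step, one may take $\theta=b$, since $\|d\|^2\le b\|Q_k^\top g_k\|^2$. If the switching rule ensures $\|P_{H,h}^\top g_k\|\ge\gamma\|g_k\|$, keeping this term in Lemma 3.2 gives $-g_k^\top d\ge(\gamma^2+\kappa^{-2})\|g_k\|^2$. These are the estimates (3.5), (3.6) and (3.10) of [1], with the Lipschitz bound (3.9) of that paper.

## 4. An Example with Nonconvergent Iterates

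This section is not needed for the proofs above. It shows that A.1–A.2 do not imply convergence of the whole sequence, even under the switching rule of [1]. That rule selects a direct step whenever the gradient is nonzero and its restriction to the next coarser level vanishes.

**Proposition 4.1.** *Let $0<\rho\le\frac14$ and $\rho<\mu<1$. There is a two-level problem satisfying A.1–A.2 on which Algorithm 2.1, with the switching rule of [1], can generate a nonconvergent sequence. All its steps are along the negative gradient and satisfy (2.3), (W) and (G).*

*Proof.* Let $a_k=1+2^{-k}$ and $S=[0,1]\cup\{a_k:k\ge0\}$, and define

$$\psi(t)=\int_0^{|t|}\operatorname{dist}(r,S)\,dr,\qquad f(v,t)=\tfrac12v^2+\psi(t).$$

Then $\nabla f$ is 1-Lipschitz and $f$ is coercive. Take $\mathcal V_h=\mathbb R^2$ and $\mathcal V_{h-1}=\mathbb R\times\{0\}$ with the standard bases and inner product, and the restriction $P_{h-1,h}^\top=(1,0)$. On the line $v=0$ the restricted gradient vanishes, so only direct steps are taken there.

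Put $\delta_k=4^{-k-2}$, $t_k=(-1)^k(a_k+\delta_k)$ and $x_k=(0,t_k)$. The point of $S$ nearest to $|t_k|$ is $a_k$, so $g_k=(0,(-1)^k\delta_k)$. With $l_k=|t_k|+|t_{k+1}|\in[2,4]$, we have

$$x_{k+1}=x_k-\frac{l_k}{\delta_k}\,g_k.$$

For this step, $-\alpha\varphi'(0)=l_k\delta_k\in[2\delta_k,4\delta_k]$. Also $\psi(a_k)-\psi(a_{k+1})=\frac14(a_k-a_{k+1})^2=\delta_k$, and therefore

$$f(x_k)-f(x_{k+1})=\delta_k+\tfrac12(\delta_k^2-\delta_{k+1}^2)\in\big[\delta_k,\tfrac32\delta_k\big].$$

The ratio of this decrease to $-\alpha\varphi'(0)$ lies in $[\frac14,\frac34]\subset[\rho,1-\rho]$, which proves (2.3) and (G). Rule (W) holds because $\varphi'(\alpha)=\delta_k\delta_{k+1}>0$. Finally, $x_{2k}\to(0,1)$ while $x_{2k+1}\to(0,-1)$. □

## 5. Conclusion

For an objective with a Lipschitz gradient and bounded level sets, every iteration of the two-level subspace method does at least as well as a line search along a gradient-related direction. One slope inequality then gives a decrease proportional to $\|g_k\|^2$. Global convergence of the gradients, the complexity bound and, under strong convexity, the R-linear rate all follow, for any switching rule. As in [1], the constants may depend on the level, so the mesh-independent rates observed numerically there are not explained by this analysis.
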